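\documentclass[11pt]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\cE}{\mathcal E}

\begin{document}

\title{Distribution-free comparison of systems \\ with cold standby units is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider systems built from $k$-out-of-$n$ blocks with cold standby units, and ask whether one system is stochastically more reliable than another for every lifetime distribution of the units. Without standby units this is an inequality between two polynomials. We prove that with standby units it is undecidable, in discrete and in continuous time. Series-parallel arrangements with at most two standby units per block suffice when all units are independent and identically distributed. Three standby units per block suffice when the active components and the standby units have two unrelated distributions. Hence no criterion that an algorithm can check, based on signatures or otherwise, is both necessary and sufficient. We also solve two special cases. In the first model, single blocks are ordered exactly when three linear inequalities hold. In the second model, the problem is decidable if each block has at most one standby unit.
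\end{abstract}

\begin{center} ACRONYMS \end{center}

RV \quad random variable

IID \quad independent and identically distributed

\begin{center} NOTATION \end{center}

\begin{tabular}{ll}
$B(k,n,m)$ & $k$-out-of-$n$ block with $m$ cold standby units\\
$X_i$, $F$ & lifetime and distribution function of an active component\\
$Z_j$, $G$ & lifetime and distribution function of a standby unit\\
$X_{i:n}$ & $i$th order statistic of $X_1,\ldots,X_n$\\
$T$, $T_1$, $T_2$ & lifetimes of blocks or systems\\
$p$, $L$ & $F(t)$ and $1/F(t)$, for a fixed time $t$\\
$x_+$ & $\max(x,0)$
\end{tabular}

\section{Introduction}

A $k$-out-of-$n$ structure needs $k$ working components out of the $n$ that are switched on at time zero. Its life can be extended by cold standby units, which do not age until they are needed. We call such a structure, together with its standby units, a block. Blocks are the usual subsystems in redundancy allocation problems \cite{CL}. A block with one standby unit was studied by Eryilmaz \cite{E12} in continuous time and by Dembi\'nska, Nikolov and Stoimenova \cite{DNS} in discrete time. The latter paper orders blocks that have the same structure but different components, compares different structures numerically, and proposes the case of several standby units for further study.

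A designer often has to choose between two structures without knowing the lifetime distribution. For coherent systems of IID components without standby this problem is well understood. The reliability function is a polynomial in $F(t)$, determined by Samaniego's signature \cite{S85}. One system is better than another for every $F$ exactly when the two polynomials are ordered on $[0,1]$; see \cite{KMS,N13}. Reliability formulas and comparisons for various coherent systems with standby units can be found in \cite{E14,FOK,E17,EE}. It is natural to look for a general criterion that does for standby systems what the polynomial criterion does for ordinary ones.

Our main result is that no such criterion exists. In Section~\ref{s2} we settle two special cases: single blocks of IID units, and systems with at most one standby unit per block whose standby distribution is unrelated to $F$. In Section~\ref{s3} we study the joint behavior of the reliabilities of a few simple blocks. We find a sharp inequality between them whose extremal distributions have a whole number of equal steps, and we show how individual steps can be marked. In Section~\ref{s4} this is used to prove that the comparison of two series-parallel systems of blocks is undecidable. Section~\ref{s5} gives examples and Section~\ref{s6} lists the cases that remain open. Appendix~\ref{aA} contains two analytic lemmas, and the longer proofs are in Appendix~\ref{aB}.

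The closest earlier result is the theorem of Hatami and Norine \cite{HN} that inequalities between graph homomorphism densities are undecidable; see \cite{BRW,CLMW,Li} for analogues in other settings. We follow their plan of combining a sharp inequality that has a discrete set of extremizers with Hilbert's tenth problem. Their constructions use the freedom to choose arbitrary graphs and subgraph patterns. Here we may choose only one or two distributions on the half-line and observe only block reliabilities, so both the inequality and the encoding of several integers have to be different. Our inequality is in the spirit of M\"uller's variational problem with periodic sawtooth minimizers \cite{M}. The optimization of probabilities of linear inequalities between IID RVs was studied by Bellec and Fritz \cite{BF}; see Remark~\ref{rem}.

We now fix the model. Let $1\le k\le n$ and $m\ge0$. In the block $B(k,n,m)$ a standby unit is activated whenever fewer than $k$ units are working, as long as one is left. Formally, let $M_0$ be the multiset $\{X_{n-k+1:n},\ldots,X_{n:n}\}$, and obtain $M_j$ from $M_{j-1}$ by adding $Z_j$ to its smallest element. The lifetime of the block is
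\begin{equation}\label{T}
T=\min M_m .
\end{equation}
For $m=1$ this is the lifetime $\min(X_{n-k+1:n}+Z_1,X_{n-k+2:n})$ of \cite{E12,DNS}, with $X_{n+1:n}=\infty$. The block $B(1,1,0)$ is a single component.

A \emph{system} is a coherent structure whose elements are finitely many blocks with no units in common. It is \emph{series-parallel} if it is a series connection of parallel groups of blocks. All unit lifetimes are independent, finite and non-negative. Active components have distribution $F$ and standby units have distribution $G$. We consider two cases.
\begin{description}
\item[Case I.] $G=F$, and $F$ is arbitrary.
\item[Case II.] $F$ and $G$ are arbitrary and unrelated. This corresponds to the IID case of \cite{DNS}.
\end{description}
For systems $S_1,S_2$ with lifetimes $T_1,T_2$, we write $S_1\preceq S_2$ if
\[
P(T_1>t)\le P(T_2>t)
\]
for all $t$ and all distributions allowed in the case under discussion.

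\section{Comparisons that can be decided}\label{s2}

We first note that discrete and continuous time lead to the same relation.

\begin{lemma}\label{disc}
In both cases, the relation $\preceq$ does not change if we allow only distributions with finite support in $\{0,1,\ldots\}$ and rational probabilities. The same is true if we allow only absolutely continuous distributions.
\end{lemma}

\begin{proof}
The lifetime of a system is a continuous and positively homogeneous function of the unit lifetimes, and the usual stochastic order is closed under weak limits. The absolutely continuous distributions are weakly dense. So are those with finitely many rational atoms and rational probabilities, and a change of time scale makes their atoms integers.
\end{proof}

For single blocks of identical units the relation has a simple description.

\begin{theorem}\label{single}
In Case I, $B(k,n,m)\preceq B(k',n',m')$ if and only if
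\begin{equation}\label{three}
k'\le k,\qquad n'+m'-k'\ge n+m-k,\qquad m'-k'\ge m-k .
\end{equation}
\end{theorem}

The next result concerns arbitrary coherent systems built from the blocks of \cite{DNS}. It uses Tarski's theorem \cite{Ta}: there is an algorithm that decides every first-order sentence about the ordered field of real numbers.

\begin{theorem}\label{one}
In Case II, the relation $S_1\preceq S_2$ is decidable for systems in which every block has at most one standby unit.
\end{theorem}

\begin{proof}
Fix $t$ and put $p=F(t)$ and $V=F(t-Z_1)\in[0,p]$. Then $P(X_{j:j}+Z_1\le t)=EV^j$. With $j=n-k+1$, the block $B(k,n,1)$ has reliability
\[
P(X_{j:n}>t)+\binom{n}{k-1}(1-p)^{k-1}\,(p^j-EV^j).
\]
Hence $P(T_2>t)-P(T_1>t)$ is a computable polynomial in $p,EV,\ldots,EV^d$ for some $d$. By Carath\'eodory's theorem, these moments are also those of a distribution on $d+1$ points $0\le v_0\le\cdots\le v_d\le p$.

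Conversely, every such distribution occurs. Take $t=d+1$, $F(i)=v_i$ for $0\le i\le d$, $F(t)=p$ and $F(t+1)=1$, and let $Z_1=t-i$ with the probability assigned to $v_i$. Thus $S_1\preceq S_2$ is equivalent to a sentence covered by Tarski's theorem.
\end{proof}

\section{Joint behavior of block reliabilities}\label{s3}

Throughout this section $F$ and $G$ have finite supports and $t$ is fixed with $p=F(t)>0$. Put $L=1/p\ge 1$ and
\[
x(v)=\inf\{x: F(x)\ge p^2v\},\qquad 0<v<L .
\]
An active component can be generated from a uniform point $v$ of $(0,L^2)$. Its lifetime is $x(v)\le t$ if $v<L$, and exceeds $t$ otherwise. Let $\kappa=p^2$ in Case I and $\kappa=p$ in Case II. For $m\ge1$ define
\[
y_m(v)=\kappa^{-m}P\big(x(v)+Z_1+\cdots+Z_m\le t\big),\qquad y=y_1,\qquad \psi(v)=\int_v^Ly .
\]
The $y_m$ are non-increasing step functions, which we extend by zero beyond $L$. They satisfy $0\le y\le L$ and $y_m\le y^m$.

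\subsection{Observable quantities}

The \emph{basic blocks} are $B(2,3,2)$ and the blocks $B(1,n,m)$, where $m\le2$ in Case I and $m\le3$ in Case II. We call a quantity \emph{observable} if it is a fixed polynomial, with rational coefficients, in $L$ and the unreliabilities $P(T\le t)$ of finitely many basic blocks. In particular, $p$ is observable.

For $m\ge1$ the unreliability of $B(1,n,m)$ is
\begin{equation}\label{unm}
u_{n,m}=np^{2n}\kappa^m\int_0^Lv^{n-1}y_m(v)\,dv .
\end{equation}
Next consider $B(2,3,2)$. By (\ref{T}), it fails by time $t$ in one of two ways:
\begin{itemize}
\item $X_{3:3}>t$ and $X_{2:3}+Z_1+Z_2\le t$;
\item $X_{3:3}\le t$, and at least one of $X_{2:3}+Z_1$ and $X_{3:3}+Z_2$ is at most $t$.
\end{itemize}
Its unreliability is therefore
\begin{align}
&3(1-p)u_{2,2}+6p^6\iint_{0<v<v'<L}v\,\big[\kappa y(v)+\kappa y(v')-\kappa^2y(v)y(v')\big]\,dv\,dv'\nonumber\\
&\qquad=3(1-p)u_{2,2}+6p^6\kappa\int_0^L\Big(Lv-\frac{v^2}2\Big)y\,dv-3p^6\kappa^2\int_0^L\psi^2dv. \label{u232}
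\end{align}
By (\ref{unm}) and (\ref{u232}), the moments $\int v^jy_m$, for $m\ge1$ in the above range, and the integral $\int\psi^2$ are observable. So is $\int v^j\psi=\int v^{j+1}y/(j+1)$.

Now put
\begin{equation}\label{E}
w(v)=\frac1{12}+\int_0^v\big(y(s)+s-L\big)ds,\qquad
\cE=\int_0^L\Big(30w^2-w'^2+\frac1{24}\Big)dv+\Big(w(L)+\frac1{24}\Big)^2 .
\end{equation}
Lemma~\ref{rigid} shows that $\cE\ge0$, and that $\cE$ can be very small only if $L$ is close to a half-integer $N+\frac12$ and $y$ is close to the staircase $(N-\lfloor v\rfloor)_+$. Since
\[
w(v)=\tfrac1{12}+\psi(0)-\psi(v)+\tfrac12v^2-Lv,\qquad w'=y+v-L,
\]
the quantity $\cE+\int y^2$ is observable.

In Case I, $y(v)$ is the length of the section at $v$ of the set
\begin{equation}\label{D}
D=\{(v,v')\in(0,L)^2: x(v)+x(v')\le t\}.
\end{equation}
This set is symmetric and its sections are intervals starting at $0$. Hence
\[
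\int y^2=2\iint_Dv'=2\iint_D v=2\int vy,
\]
which is observable. We conclude that
\[
\cE^*=\begin{cases}\cE&\text{in Case I},\\ \cE+\int(y^2-y_2)&\text{in Case II}\end{cases}
\]
is observable and satisfies $\cE^*\ge\cE\ge0$.

\subsection{Marking the steps}

The staircase provides one integer. To obtain several, we use the function $z=y_2$ in Case I and $z=y_3$ in Case II. For an integer $N\ge0$, let $K_N$ vanish on $(N,\infty)$, and on $(i-1,i)$, $1\le i\le N$, put
\begin{equation}\label{K}
K_N=\begin{cases}(N+1-i)^2-\frac12(N+1-2i)_+(N+2-2i)&\text{in Case I},\\ (N+1-i)^3&\text{in Case II}.\end{cases}
\end{equation}
We will see that $K_N$ is an upper bound for $z$ when $y$ is the staircase. By the formulas for sums of powers, there are polynomials $\pi_j$ with rational coefficients such that $\pi_j(N+\frac12)=\int v^jK_N$ for all odd $N$. In Case II this identity holds for even $N$ as well. Define the observable quantities
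\[
\nu_j=\pi_j(L)-\int_0^Lv^jz(v)\,dv,\qquad j=0,1,\ldots .
\]
Call a function \emph{anchored} if it is, almost everywhere, a finite non-negative combination of indicators of intervals $(i-h,i)$, where $i$ is a positive integer and $0<h\le1$. The next two propositions say that the $\nu_j$ are essentially the moments of an anchored function, and that this function can be concentrated at prescribed integers.

\begin{proposition}\label{sound}
For every $d$ there is an integer $C_1\ge1$ with the following property. If $\delta=\sqrt{\cE^*}\le(2L)^{-C_1}$, then either $\nu_0\ge1/16$, or there is an anchored function $g$ such that
\[
\Big|\nu_j-\int v^jg\Big|\le(2L)^{C_1}\delta,\qquad j=0,\ldots,d .
\]
\end{proposition}

\begin{proposition}\label{mark}
Let $N=2q-1$, $I\subset\{1,\ldots,q-1\}$, $\Xi=I\cup\{2q-i:i\in I\}$ and $0<h<1$. In each of the two cases there are distributions with finite support in the integers, and a time $t$, for which $L=N+\frac12$, $\cE^*=0$ and $\nu_j=\int v^jg$ for all $j$, where
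\[
g=\gamma\sum_{\xi\in\Xi}c_\xi\mathbf 1_{(\xi-h,\xi)},\qquad c_\xi\in\{1,2\},\quad \gamma\in\{1,h^2\}.
\]
\end{proposition}

\section{Undecidability}\label{s4}

We use the Davis--Putnam--Robinson--Matiyasevich theorem in the following form \cite{Da}. For every recursively enumerable set $\mathcal H$ of positive integers there is a polynomial $U(a,\xi_1,\ldots,\xi_s)$ with integer coefficients such that
\begin{equation}\label{H}
a\in\mathcal H\iff U(a,\xi_1,\ldots,\xi_s)=0\ \text{ for some positive integers }\xi_1,\ldots,\xi_s .
\end{equation}
From now on $\mathcal H$ is the halting set, which is not decidable.

\begin{theorem}\label{main}
No algorithm decides whether $S_1\preceq S_2$ for series-parallel systems $S_1,S_2$, in either of the following settings:
\begin{description}
\item[(a)] Case I, with blocks $B(k,n,m)$ satisfying $k\le2$ and $m\le2$;
\item[(b)] Case II, with blocks $B(k,n,m)$ satisfying $k\le2$ and $m\le3$.
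\end{description}
More precisely, in each setting there is a fixed finite list of parallel groups of basic blocks with the following property. From a positive integer $a$ one can compute two series connections $S_1(a),S_2(a)$ of copies of these groups such that
\[
S_1(a)\preceq S_2(a)\iff a\notin\mathcal H .
\]
The theorem remains true if only discrete, or only absolutely continuous, lifetimes are allowed.
\end{theorem}

Thus the subsystems can be fixed once and for all, and only their numbers vary. The theorem has two consequences for methods of comparison.

\begin{corollary}\label{cor}
In each setting of Theorem~\ref{main} the following hold.
\begin{description}
\item[(a)] Any sufficient condition for $S_1\preceq S_2$ that an algorithm can confirm whenever it is satisfied fails for some pair with $S_1\preceq S_2$.
\item[(b)] There is no computable function $b(S_1,S_2)$ such that stochastic ordering for all unit lifetimes with values in $\{0,1,\ldots,b(S_1,S_2)\}$ implies $S_1\preceq S_2$.
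\end{description}
\end{corollary}

\begin{proof}
By Lemma~\ref{disc}, if $S_1\not\preceq S_2$ then an exhaustive search finds a counterexample. A condition that is confirmed for exactly the ordered pairs could be run in parallel with this search, and would decide $\preceq$. This proves (a).

For unit lifetimes in $\{0,\ldots,b\}$, the ordering amounts to finitely many polynomial inequalities in the point probabilities. Tarski's theorem decides these, which proves (b).
\end{proof}

\begin{remark}\label{rem}
The theorem concerns exact ordering. In Case I, the sampling bounds of \cite[Theorem 2.4 and Remark 2.5]{BF} approximate the largest violation $\sup_{F,t}[P(T_1>t)-P(T_2>t)]$ with any prescribed error. What cannot be decided is whether this number is zero.
\end{remark}

\section{Illustrative examples}\label{s5}

The tables of \cite{DNS} concern the blocks $B(2,3,1)$, $B(2,5,1)$, $B(3,5,1)$ and $B(3,10,1)$. By Theorem~\ref{single}, the only relations between distinct blocks of this list in Case I are
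\[
B(2,3,1)\preceq B(2,5,1),\qquad B(3,5,1)\preceq B(2,5,1),\qquad B(3,5,1)\preceq B(3,10,1).
\]
In particular, $B(2,5,1)$ and $B(3,10,1)$ are not comparable. This agrees with their mean lifetimes in \cite[Tables 1 and 2]{DNS}, which are $5.4506$ and $5.4536$ for geometric units, but $10.5255$ and $10.2627$ for negative binomial units.

To illustrate Proposition~\ref{mark} in Case I, take $N=3$, $I=\{1\}$ and $t=64$. Let the values $4,5,16,54,55,64$ have probabilities
\[
\tfrac4{49}\big(1-h,\ h,\ 1,\ 1-h,\ h,\ \tfrac12\big),
\]
and put the remaining mass $5/7$ at $65$. Then $L=7/2$, and $y=3-\lfloor v\rfloor$ for every $h$, so that $\cE^*=0$. The only triple whose pairwise sums are at most $64$ but whose total exceeds $64$ is $(5,5,55)$. Consequently
\[
P(X_1+Z_1+Z_2\le64)=\big(\tfrac4{49}\big)^3(11-3h^3).
\]
The marks at $1$ and $3$ are invisible to blocks with one standby unit, but blocks with two detect them.

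\section{Conclusions}\label{s6}

Without standby, the distribution-free comparison of two coherent systems of IID components is a question about one polynomial on $[0,1]$. With two identical standby units in each block it is as hard as the halting problem. Complete criteria that an algorithm can check therefore exist only for restricted classes, such as those of Theorems~\ref{single} and~\ref{one}. The systems in our reduction are very large, and we have made no attempt to reduce their size.

Two values of the number of standby units per block are not settled here: one in Case I and two in Case II. We also do not know whether undecidability persists when only mean lifetimes are compared, or when the units are required to have increasing failure rates.

\appendix
\bigskip
\noindent{\Large\bf Appendices}

\section{Two analytic lemmas}\label{aA}

\begin{lemma}\label{rigid}
Let $L\ge1$, let $y:(0,L)\to[0,L]$ be a non-increasing step function with finitely many steps, extended by zero, and define $\cE$ by (\ref{E}). Put $y_N^*(v)=(N-\lfloor v\rfloor)_+$.
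\begin{description}
\item[(a)] $\cE\ge0$, with equality if $L=N+\frac12$ and $y=y_N^*$.
\item[(b)] There is an absolute constant $\delta_0>0$ such that, if $\cE\le\delta^2$ with $0\le\delta\le\delta_0$, then for some integer $0\le N\le2L$
\[
|L-N-\tfrac12|=O(L\delta),\qquad \int_0^\infty|y-y_N^*|=O(L^2\delta).
\]
The implied constants are absolute.
\end{description}
\end{lemma}

\begin{proof}
The function $w'=y+v-L$ has slope $1$ between finitely many downward jumps. Hence $(0,L)$ splits into finitely many maximal intervals on which $w$ is monotone. Consider one of them, of length $\ell$. Let $s$ be the distance from the endpoint at which $w$ is smaller, and write $w=\omega(s)$ and $b=\omega(0)$. Then $\omega'\ge0$, and $\omega'$ also has slope $1$ between downward jumps.

We claim that $\omega'(0+)=0$. At an interior local minimum of $w$ this holds because $w'$ has no upward jumps. At the ends of $(0,L)$ it holds because $w'(0+)=y(0+)-L\le0$ and $w'(L-)=y(L-)\ge0$.

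It follows that $0\le\omega'(s)\le s$. Moreover, $\omega'^2-2\omega$ is constant between jumps and decreases at jumps, so $\omega'^2\le2(\omega-b)$. Write $\omega=b+\sigma^2/2$ with $\sigma\ge0$. Then $\omega'=\sigma\sigma'$, $0\le\sigma'\le1$ and $\lambda:=\sigma(\ell)\le\ell$. Therefore
\[
30\omega^2-\omega'^2+\frac1{24}\ \ge\ \Big(30\big(b+\tfrac12\sigma^2\big)^2-\sigma^2+\frac1{24}\Big)\sigma'+\frac{1-\sigma'}{24},
\]
with equality when $\sigma'=1$. Since $\int_0^\lambda(b+\sigma^2/2)^2d\sigma=\lambda[(b+\lambda^2/6)^2+\lambda^4/45]$, the interval contributes to $\cE$ at least
\begin{equation}\label{piece}
30\lambda\Big(b+\frac{\lambda^2}6\Big)^2+\frac23\lambda\Big(\lambda^2-\frac14\Big)^2+\frac{\ell-\lambda}{24}\ \ge\ 0 .
\end{equation}
Thus $\cE\ge0$. If $L=N+\frac12$ and $y=y_N^*$, then $w'=v-\lfloor v\rfloor-\frac12$. Every interval has $\sigma'=1$, $\ell=\lambda=\frac12$ and $b=-\frac1{24}$, and $w(L)=-\frac1{24}$. This proves (a).

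For (b), call an interval short if $\lambda<\frac14$, and long otherwise. For a short interval (\ref{piece}) is at least $\ell/48$. So the short intervals have total length at most $48\delta^2$, and $|w'|\le1$ on them when $\delta_0$ is small. There are at most $4L$ long intervals, and for each of them (\ref{piece}) gives
\[
\lambda=\tfrac12+O(\delta),\quad \ell=\tfrac12+O(\delta),\quad b=-\tfrac1{24}+O(\delta),\quad \omega(\ell)=b+\tfrac12\lambda^2=\tfrac1{12}+O(\delta).
\]
We have $w(0)=\frac1{12}$, and the total variation of $w$ over the short intervals is $O(\delta^2)$. Hence, for small $\delta_0$, the function $w$ alternately decreases and increases on the long intervals, beginning with a decrease. Since $|w(L)+\frac1{24}|\le\delta$, their number is odd, say $2N+1$. The $j$th long interval has endpoints within $O(L\delta)$ of $(j-1)/2$ and $j/2$, and $L=N+\frac12+O(L\delta)$.

On the $j$th long interval,
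\[
\int_0^\ell|s-\omega'(s)|\,ds=\frac{\ell^2-\lambda^2}2=O(\delta).
\]
Thus $w'$ is there within $O(\delta)$, in $L^1$, of $v-v_j$, where $v_j=\lceil j/2\rceil-\frac12+O(L\delta)$ is the endpoint at which $w$ is smaller. Also $|w'|\le1$ on the interval. On $((j-1)/2,j/2)$ we have $v-(\lceil j/2\rceil-\frac12)=v-\lfloor v\rfloor-\frac12$. Summing over $j$ and adding the short intervals, we get
\[
\int_0^L\big|w'-(v-\lfloor v\rfloor-\tfrac12)\big|\,dv=O(L^2\delta).
\]
Since $y=w'-v+L\ge0$ on $(0,L)$ and $L=N+\frac12+O(L\delta)$, part (b) follows.
\end{proof}

\begin{lemma}\label{box}
For all $r$ and $d$ there is a rational $c\in(0,1)$ with the following property. If $A$ and $H$ are real polynomials of degree at most $d$ in $r$ variables, and $Q$ is a product of $r$ bounded intervals with a vertex $\xi$, then
\[
\int_QA^2H^2\ge c\,H(\xi)^2\int_QA^2 .
\]
\end{lemma}

\begin{proof}
By an affine change of variables we may assume that $Q=[0,1]^r$ and $\xi=0$. By homogeneity we may assume that $\int_QA^2=\int_QH^2=1$. On this compact set of pairs, $\int_QA^2H^2$ is continuous and positive, and $H(0)^2$ is bounded.
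\end{proof}

\section{Proofs}\label{aB}

\begin{proof}[Proof of Theorem~\ref{single}]
\emph{Necessity.} First let the lifetimes take the values $0$ and $1$. Then $T>0$ exactly when at least $k$ of the $n+m$ units equal $1$. Let $\varepsilon\to0$. If $P(X_1=1)=\varepsilon$, then $P(T>0)\asymp\varepsilon^k$. If $P(X_1=0)=\varepsilon$, then $P(T=0)\asymp\varepsilon^{n+m-k+1}$. These give the first two inequalities in (\ref{three}).

For such lifetimes, $T\ge2$ exactly when $M_0$ and the standby units together contain at least $2k$ ones. This is impossible if $m<k$. If $m\ge k$ and $P(X_1=0)=\varepsilon$, then $P(T<2)\asymp\varepsilon^{m-k+1}$. This gives the third inequality when $m\ge k$.

When $m<k$, the third inequality is trivial unless $m'<k'$. In that case let the lifetimes take the values $1$ and $2$, with $P(X_1=2)=\varepsilon$. Then $T\ge2$ exactly when at least $k-m$ active components equal $2$, so $P(T\ge2)\asymp\varepsilon^{k-m}$. The same holds for the second block, and hence $k'-m'\le k-m$.

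\emph{Sufficiency.} For multisets write $M\le M'$ if there is an injection of $M'$ into $M$ that does not increase any element. It can be chosen to send the smallest element to the smallest element. So the relation is preserved when the same number is added to both smallest elements, and it implies $\min M\le\min M'$. We obtain four relations.
\begin{enumerate}
\item $B(k,n,m)\preceq B(k,n+1,m)$, since a further component can only increase $M_0$.
\item $B(k,n+1,m)\preceq B(k,n,m+1)$. Indeed, an additional unit with lifetime $X$ turns the smallest element $\tau$ of $M_0$ into $\max(\tau,X)$ if it is active, and into $\tau+X$ if it is the first standby unit.
\item $B(k,n,m)\preceq B(k-1,n,m-1)$ for $k\ge2$ and $m\ge1$, since $M_1$ for the first block contains $M_0$ for the second.
\item $B(k,n,0)\preceq B(k-1,n-1,0)$ for $k\ge2$, since $X_{n-k+1:n}\le X_{n-k+1:n-1}$.
\end{enumerate}
Assume (\ref{three}). After $k-k'$ applications of relations 3 and 4 we reach $B(k',n'',m'')$, where $m''=(m-k+k')_+\le m'$ and $n''+m''=n+m-k+k'\le n'+m'$. Relations 1 and 2 then lead to $B(k',n',m')$.
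\end{proof}

\begin{proof}[Proof of Proposition~\ref{sound}]
Below, $C$ denotes constants depending only on $d$. For large $C_1$, Lemma~\ref{rigid}(b) applies and provides an integer $N$. We first find a function $K$, vanishing beyond $L$, such that
\begin{equation}\label{maj}
z\le K,\qquad \int|K-K_N|=O(L^C\delta).
\end{equation}
In Case II take $K=y^3$, and note that $K_N=(y_N^*)^3$.

In Case I, $z(v)$ is the area of the set of $(v',v'')\in(0,L)^2$ with $x(v)+x(v')+x(v'')\le t$. Let $K(v)$ be the area of the set of $(v',v'')$ for which all three pairs formed from $v,v',v''$ lie in the set $D$ of (\ref{D}). Then $z\le K$. Now replace $D$ by
\[
D_N=\{(v,v')\in(0,\infty)^2:\lceil v\rceil+\lceil v'\rceil\le N+1\}.
\]
For $v\in(i-1,i)$ the corresponding area is the number of pairs in $\{1,\ldots,N+1-i\}^2$ with sum at most $N+1$, which is (\ref{K}). The symmetric difference of $D$ and $D_N$ has area $\int|y-y_N^*|$, and both sets lie in $(0,2L]^2$. Hence $\int|K-K_N|\le6L\int|y-y_N^*|$, and (\ref{maj}) holds.

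Suppose that we are in Case I and $N$ is even. Put $f(\theta)=\theta(\theta-2)(2\theta+1)/24$. Then $f(\theta+2)-f(\theta)=\theta(\theta+1)/2$, $f(2)=0$ and $f(1)=-\frac18$. By induction, the sum over $i$ of the subtracted terms in (\ref{K}) is $f(N+1)$ for odd $N$ and $f(N+1)+\frac18$ for even $N$. So in the present situation $\int K_N=\pi_0(N+\frac12)-\frac18$. By (\ref{maj}),
\[
\nu_0\ge\pi_0(L)-\int K\ge\frac18-O(L^C\delta),
\]
which is at least $1/16$ if $C_1$ is large.

In all other situations $\pi_j(L)=\int v^jK_N+O(L^C\delta)$ for $j\le d$. Put $g=(K_N-z)_+$. The function $K_N$ is constant on each interval $(i-1,i)$ and $z$ is a non-negative, non-increasing step function. So $g$ is a non-negative step function that vanishes beyond $N$ and is non-decreasing on each $(i-1,i)$. Hence $g$ is anchored. Finally,
\[
0\le g-(K_N-z)=(z-K_N)_+\le|K-K_N|,
\]
and these functions vanish beyond $2L$. Therefore $\nu_j=\int v^jg+O(L^C\delta)$ for $j\le d$.
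\end{proof}

\begin{proof}[Proof of Proposition~\ref{mark}]
Put $L=N+\frac12$ and $p=1/L$. We specify an integer $t$ and a non-decreasing function $x$ on $(0,L)$ with values in $\{1,\ldots,t\}$. The distribution $F$ is the image of the measure $p^2dv$ under $x$, plus an atom of mass $1-p$ at $t+1$. Call $(i-1,i)$ the $i$th cell. On each cell $x$ has a base value, which is raised by $1$ on $(\xi-h,\xi)$ for $\xi\in\Xi$. On $(N,L)$ we put $x=t$.

\emph{Case I.} Let $t=4^{q+1}$. For $1\le j\le q$, cell $j$ is called small and has base value $4^j$. For $1\le i\le q-1$, cell $2q-i$ is called large and has base value $t-2\cdot4^i-2$.

Any three small values sum to at most $t$, while any two large values sum to more than $t$. A value from the small cell $j$ and one from the large cell $2q-i$ sum to at most $t$ exactly when $j\le i$. The value $t$ plus any other value exceeds $t$. Hence $D=D_N$ up to a null set, so $y=y_N^*$ and $\cE^*=0$.

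Consider a triple whose three pairs lie in $D$. If all its values are small, its total is at most $t$. Otherwise it comes from one large cell $2q-i$ and two small cells $j,j'\le i$, and its total is
\[
t-2+\big(4^j+4^{j'}-2\cdot4^i\big)+\text{(number of raised values)}.
\]
This exceeds $t$ exactly when $j=j'=i$ and all three values are raised. Thus, for $i\in I$, the difference $K_N-z$ equals $2h^2$ on $(i-h,i)$ and $h^2$ on $(2q-i-h,2q-i)$. It vanishes almost everywhere else.

\emph{Case II.} Let $t=4^{N+1}$, and let cell $i$ have base value $t-3\cdot4^{N+1-i}$. Let $G$ put mass $p$ at each of $4,4^2,\ldots,4^N$ and the remaining mass at $t+1$. Then $y_m(v)$ is the number of $m$-tuples from $\{4,\ldots,4^N\}$ with sum at most $t-x(v)$. Hence $y=y_N^*$ and $y_2=y^2$, so $\cE^*=0$. The difference $K_N-z=y^3-y_3$ equals $1$ where $x$ is raised and $0$ almost everywhere else.

In both cases $N$ is odd and $L=N+\frac12$, so $\nu_j=\int v^j(K_N-z)$.
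\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemma~\ref{disc} it suffices to treat finitely supported distributions, and that lemma also gives the last assertion. The argument is the same in both cases.

\medskip\noindent\emph{Step 1: an observable test for solutions.}
Let $U$ be as in (\ref{H}), let $r=2s$, and put
\[
H_a(v_1,\ldots,v_r)=\prod_{(i_1,\ldots,i_s)\in\{1,\ldots,r\}^s}U(a,v_{i_1},\ldots,v_{i_s}),\qquad \Delta=\prod_{i<j}(v_i-v_j).
\]
The degrees of $H_a$ and $\Delta$ are bounded independently of $a$. Take $c$ from Lemma~\ref{box} for this bound, and set
\[
\Phi_a=\Delta^2(c-H_a^2).
\]
Let $d$ bound the degree of $\Phi_a$ for all $a$, and take $C_1$ from Proposition~\ref{sound}. Define $\mathcal N$ by replacing each monomial $v_1^{j_1}\cdots v_r^{j_r}$ of $\Phi_a$ with $\nu_{j_1}\cdots\nu_{j_r}$. If the $\nu_j$ are the moments of a function $g$, then $\mathcal N$ equals
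\[
\mathcal N(g)=\int\Phi_a(v_1,\ldots,v_r)\,g(v_1)\cdots g(v_r)\,dv_1\cdots dv_r .
\]

Put $W=2aL\ge2$. Below, $C,C_2,C_3,\ldots$ are positive integers that do not depend on $a$, $F$, $G$ or $t$, and $C$ may change from line to line. The coefficients of $\Phi_a$ are polynomials in $a$, and $|\nu_j|\le W^C$ for $j\le d$. So we can choose $C_2$ such that $|\mathcal N|\le W^{C_2}$ always holds. Set
\[
\mathcal M=\mathcal N-W^{C_2}(16\nu_0)^{2r}.
\]

\medskip\noindent\emph{Step 2: the case $a\notin\mathcal H$.}
Now $H_a(\xi)^2\ge1$ at every point $\xi$ with positive integer coordinates. If $g$ is anchored, then $g(v_1)\cdots g(v_r)$ is a non-negative combination of indicators of boxes, each having such a point as a vertex. By Lemma~\ref{box}, $\mathcal N(g)\le0$.

Let $\delta=\sqrt{\cE^*}$. We claim that, for a suitable $C_3$,
\begin{equation}\label{Mb}
\mathcal M\le W^{C_3}\min(\delta,1).
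\end{equation}
If $\delta>W^{-C_1}$, this follows from $\mathcal M\le W^{C_2}$. If $\nu_0\ge1/16$, then $\mathcal M\le0$. In the remaining situation Proposition~\ref{sound} provides an anchored $g$ whose moments up to order $d$ are within $W^{C_1}\delta\le1$ of the $\nu_j$. Then
\[
\mathcal M\le\mathcal N\le\mathcal N(g)+W^C\delta\le W^C\delta .
\]
This proves (\ref{Mb}). For every $a$ define
\[
\mathcal P_a=W^{3C_3}\cE^*-\mathcal M^3 .
\]
By (\ref{Mb}), if $a\notin\mathcal H$ then $\mathcal P_a\ge0$ for all distributions and all $t$ with $p>0$.

\medskip\noindent\emph{Step 3: the case $a\in\mathcal H$.}
Choose a set $I$ of $s$ positive integers that contains all coordinates of a solution of (\ref{H}). Apply Proposition~\ref{mark} with any $q>\max I$. Then $|\Xi|=r$. For $\xi\in\Xi^r$, we have $\Phi_a(\xi)=0$ if two coordinates coincide. Otherwise $H_a(\xi)=0$ and $\Delta(\xi)^2\ge1$, so $\Phi_a(\xi)\ge c$.

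Put $\rho=\gamma h\in[h^3,h]$. The gradient of $\Phi_a$ is at most $W^C$ on $[0,L]^r$. Hence
\[
\mathcal N=\mathcal N(g)\ge\rho^r(c-W^Ch),\qquad 0\le\nu_0\le2r\rho ,
\]
and so $\mathcal M\ge\rho^r(c-W^Ch)$ with a larger $C$. Taking $h=W^{-C_4}$ with $C_4$ large gives $\mathcal M\ge c\rho^r/2\ge W^{-C_5}$. Since $\cE^*=0$, we obtain
\begin{equation}\label{neg}
\mathcal P_a\le-\Big(\frac{p}{2a}\Big)^{3C_5}.
\end{equation}
Here $p=1/(2q-\frac12)$ can be made arbitrarily small.

\medskip\noindent\emph{Step 4: the two systems.}
The quantity $\mathcal P_a$ is a fixed polynomial in $a$ with observable coefficients. Hence there are positive integers $\Lambda$ and $C_6$ such that $\mathcal Q_a=\Lambda p^{C_6}\mathcal P_a$ is a fixed polynomial, with integer coefficients, in $a$ and the unreliabilities of finitely many basic blocks. Given $a$, we can therefore compute non-empty multisets $\mathcal A$ and $\mathcal B$ of monomials in these unreliabilities, taken from a fixed finite list, such that
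\[
\mathcal Q_a=\sum_{\alpha\in\mathcal A}\alpha-\sum_{\beta\in\mathcal B}\beta .
\]
(Adding the monomial $1$ to both multisets makes them non-empty.)

Let $\varepsilon=p^{C_6+3C_5+1}$. Each of $\varepsilon\alpha$, $\varepsilon\beta$ and $\varepsilon^2$ is the unreliability of a parallel group of basic blocks. Connecting independent copies of these groups in series, we obtain systems $S_1(a)$ and $S_2(a)$ with reliabilities
\[
R_1=(1-\varepsilon^2)^{|\mathcal B|}\prod_{\alpha\in\mathcal A}(1-\varepsilon\alpha),\qquad R_2=\prod_{\beta\in\mathcal B}(1-\varepsilon\beta).
\]

Let $a\notin\mathcal H$. If $p=0$, then $R_1=R_2=1$. If $p>0$, then $\mathcal Q_a\ge0$ by Step 2. For $0\le u\le\varepsilon\le1$ we have
\[
(1-\varepsilon^2)e^{-u}\le(1-u^2)e^{-u}\le1-u\le e^{-u}.
\]
Therefore
\[
R_1\le(1-\varepsilon^2)^{|\mathcal B|}e^{-\varepsilon\sum\alpha}\le(1-\varepsilon^2)^{|\mathcal B|}e^{-\varepsilon\sum\beta}\le R_2 ,
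\]
and $S_1(a)\preceq S_2(a)$.

Let $a\in\mathcal H$. All monomials lie in $[0,1]$, so $R_2-R_1=\varepsilon\big(\mathcal Q_a+O(\varepsilon)\big)$, with a constant depending only on $a$. For the distributions of Step 3, (\ref{neg}) gives
\[
\mathcal Q_a\le-(2a)^{-3C_5}\,\varepsilon/p .
\]
Hence $R_2<R_1$ when $p$ is small enough, and $S_1(a)\not\preceq S_2(a)$.
\end{proof}

\end{document}
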